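# Fully Dynamic Kemeny Constant Approximation in Time Nearly Linear in the Diameter: A Random Trail Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kemeny constant of a graph is the mean time a random walk needs to reach a target drawn from its stationary distribution. Li, Liao, Li and Wang track it on a changing graph by repairing a pool of spanning trees. Their cost bound for a typical update is at least linear in the number of nodes, even when the diameter is small.

We show that on unweighted undirected graphs, and more generally on Eulerian digraphs, a $(1\pm\epsilon)$-approximation can be maintained under insertions and deletions in $O(\Delta\epsilon^{-3}\log^5 m)$ expected time per update. Here $m$ and $\Delta$ are given upper bounds on the number of arcs and on the diameter. No assumption on expansion or degrees is needed. Without a diameter bound, we obtain $\tilde O(m^{2/3}\epsilon^{-3})$ expected time per update. The accuracy guarantees hold with high probability for update sequences fixed in advance.

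Our sample is a random decomposition of several copies of the graph into closed trails. An update changes it by few links and cuts, and we prove that it retains the long-range statistics of the random walk.

## 1 Introduction

The Kemeny constant (KC) [10] measures how well a network is connected. It is the expected time for a random walk to reach a target chosen from the stationary distribution, and it does not depend on the starting node. It is a global quantity: one new edge across a bottleneck can nearly halve it.

On static undirected graphs, KC can be approximated in nearly linear time with a Laplacian solver [16]. Li, Liao, Li and Wang [12] gave a combinatorial alternative based on spanning trees and 2-forests. Its sample size is polynomial in the diameter and the average degree, which suits small-world networks. They also studied dynamic graphs, where they repair their trees by link and cut operations. Each repaired tree must be evaluated again, so their update bound remains proportional to the size of the graph.

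This raises the question of whether small diameter alone allows updates in polylogarithmic time. The obstacle is that small diameter does not imply rapid mixing. Two cliques joined by an edge have diameter three, but a walk needs about $m$ steps to cross between them. Short walks cannot determine KC, and long walks are too expensive to simulate again after each update.

We store long walks in a form that never needs to be simulated again. Take $k$ copies of every arc. At every node, pair the incoming copies with the outgoing copies uniformly at random. The pairings decompose the copies into closed trails, and an update changes only $O(k)$ pairs. The trails are far from independent random walks, since they use each arc exactly $k$ times. We prove that they nevertheless determine KC once $k$ exceeds the diameter by a factor of $\mathrm{polylog}(m)/\epsilon$.

Call a directed multigraph *valid* if it is strongly connected and every node has equal in-degree and out-degree. A connected undirected graph is valid when each edge is read as two opposite arcs.

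**Theorem 1.1.** *Let $0<\epsilon<1$. Let $G$ be an unweighted directed multigraph on $n\ge2$ fixed nodes that never has more than $m\ge n$ arcs. Suppose $G$ undergoes a sequence of arc insertions and deletions fixed in advance. There are randomized data structures that report a number $\tilde\kappa$ after each update, with the following guarantees.*

*(a) Given $\Delta\ge1$, each update takes $O(\Delta\epsilon^{-3}\log^5m)$ expected time. At any fixed time when $G$ is valid and has diameter at most $\Delta$, ignoring directions, $|\tilde\kappa-\kappa(G)|\le\epsilon\kappa(G)$ with probability at least $1-m^{-10}$.*

*(b) With no diameter bound, each update takes $O(m^{2/3}\epsilon^{-3}\log^{O(1)}m)$ expected time. The same accuracy holds at any fixed time when $G$ is valid.*

*The bounds are not amortized. The space, and the expected time to load an initial graph, are at most $m$ times the update bound.*

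Our contributions are as follows.

**Polylogarithmic Updates Without Expansion.** For fixed $\epsilon$ and polylogarithmic diameter, part (a) reduces the update bound of [12] from linear to polylogarithmic. It also removes the dependence on degrees. The diameter bound only has to hold at the times when an answer is used.

**Sublinear Updates on All Eulerian Graphs.** To our knowledge, part (b) is the first sublinear update bound for KC on arbitrary connected undirected graphs. It applies equally to Eulerian digraphs.

**A Preservation Theorem for Random Trails.** We show that random pairings preserve the effective resistances of a graph of small diameter. This also gives a simple dynamic structure for resistances and commute times (Theorem 4.2).

## 2 Preliminaries

### 2.1 Notations and Concepts

| Notation | Description |
|---|---|
| $M$, $m$ | current number of arcs, and its upper bound |
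| $d(v)$, $\pi(v)$ | out-degree, and stationary probability $d(v)/M$ |
| $r(u,v)$ | resistance between $u$ and $v$ |
| $o$, $g$ | ground node, and Green's function grounded at $o$ |
| $Q(c)$ | excursion energy of the charge vector $c$ |
| $k$ | number of copies of each arc |
| $N$, $L$ | $N=m^4$ and $L=\ln N$ |

Graphs may have loops and parallel arcs. The letter $C$ denotes absolute constants. We assume that $\Delta\le n$, that $m\ge1/\epsilon$, and that $m$ exceeds a large constant. If either of the last two assumptions fails, exact recomputation in $O(m^3)$ time meets the bounds of Theorem 1.1.

For a valid graph, let $h(u,v)$ be the expected hitting time of $v$ from $u$, with $h(u,u)=0$. Then $\kappa=\sum_v\pi(v)h(u,v)$ for every $u$. Define the *resistance*
$$r(u,v)=\frac{h(u,v)+h(v,u)}M .$$
It is a metric, and on undirected graphs it is the usual effective resistance. Averaging over $u$ gives
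$$\kappa=\frac1{2M}\sum_{u,v}d(u)d(v)\,r(u,v).\tag{1}$$

An *excursion* from $u$ is a random walk from $u$, stopped at its first return. We use two standard facts about irreducible chains [1, Chapter 2]. First, an excursion from $u$ traverses each arc $1/d(u)$ times in expectation. Second, for $u\ne v$,
$$1/r(u,v)=d(u)\Pr[\text{an excursion from }u\text{ visits }v].\tag{2}$$
Equation (2) has the following consequences.

- If an arc joins $u$ to $v$, then $r(u,v)\le1$. Hence resistance is at most undirected distance.
- At least $1/r(u,v)$ non-loop arcs leave $u$.
- Deleting loops and subdividing arcs preserve resistances.
- Replacing every arc by $k$ copies divides resistances by $k$.

Fix a *ground* node $o$. Let $g(s,t)$ be the expected number of visits to $t$ before hitting $o$, starting from $s$, divided by $d(t)$. It vanishes if $s$ or $t$ is $o$. Away from $o$, the matrix $g$ inverts the Laplacian with row and column $o$ removed. Write $\delta_v$ for the indicator of $v$. For vectors $f,f'$ whose entries sum to zero, put $\langle f,f'\rangle=f^\top gf'$. This pairing need not be symmetric.

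**Lemma 2.1.** *The pairing does not depend on the ground. Moreover, $\langle\delta_s-\delta_t,\delta_s-\delta_t\rangle=r(s,t)$, and*
$$|\langle\delta_a-\delta_b,\delta_s-\delta_t\rangle|\le\min\{r(a,b),\,r(s,t)\}.$$

*Proof.* The Laplacian $\mathcal L$ has zero row and column sums, and its kernel consists of the constants. Thus $gf'$ solves $\mathcal Lx=f'$, and changing the ground changes it only by a constant.

With ground $t$, the displayed pairing equals $g(a,s)-g(b,s)$. By the Markov property and (2), $0\le g(\cdot,s)\le g(s,s)=r(s,t)$. This proves the identity and the bound by $r(s,t)$. Reversing all arcs transposes $g$, and therefore preserves resistances. This gives the bound by $r(a,b)$. ∎

We need two probabilistic inequalities. If $X_i$ are independent centered vectors with $\|X_i\|\le b_i$ in a Euclidean seminorm, expanding the fourth power gives
$$\mathbb E\Big\|\sum_iX_i\Big\|^4\le3\Big(\sum_ib_i^2\Big)^2.\tag{3}$$
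Freedman's inequality [5] concerns a martingale that starts at zero and has increments bounded in absolute value by $R$. The probability that it reaches absolute value $x$ while its predictable variance is at most $V$ is at most $2\exp(-x^2/(2V+2Rx))$.

### 2.2 Existing Methods and Their Limits

**Static Methods.** Trace estimation with a Laplacian solver takes $\tilde O(m\epsilon^{-2})$ time [16]. Methods based on truncated or loop-erased walks [14, 15] pay for the mixing or hitting time of the graph. Rerunning them is expensive on graphs with bottlenecks.

**Spanning Tree Maintenance.** The improved method of [12] updates an edge $e$ in $O(R(e)\,\omega\,(m+n\min(\Delta,\log n)))$ time. Here $R(e)$ is the resistance of $e$, the sample size $\omega$ is of order $\Delta^2\bar d^{\,2}/\epsilon^2$, and $\bar d$ is the average degree. The average of $R(e)$ is of order $n/m$, so this bound is $\Omega(n)$ on average. The accuracy argument also assumes that the static sample size remains sufficient after reweighting.

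**Dynamic Resistance Structures.** On general undirected graphs, resistance queries can be supported in $\tilde O(m^{3/4})$ time [4] or $n^{2/3+o(1)}$ time [2] per operation, for fixed $\epsilon$. For graphs with spectral gap at least $\lambda$, Peng, Sachdeva, Yang and Zhao [13] obtain $\tilde O(\lambda^{-4}\epsilon^{-2})$ expected update time and constant expected query time. They also treat rapidly mixing digraphs with nearly uniform stationary distribution.

Sampling pairs in (1) does not turn these structures into equally fast ones for KC. For example, attach a clique on $\sqrt n$ nodes to $K_n$ by one edge. This raises KC by $\Theta(n)$, although the small clique has stationary mass $\Theta(1/n)$.

## 3 KC Estimation Algorithm

Throughout this section $G$ is valid. We express KC through sums along excursions, replace excursions by pieces of random trails, and bound the resulting error.

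### 3.1 An Excursion Formula of KC

**Definition 3.1 (Excursion Energy).** Consider a valid graph with ground $o$, and assign a real *charge* $c(x)$ to each arc $x$. Its *energy* is the positive semidefinite quadratic form
$$Q(c)=d(o)\,\mathbb E\big[(\text{total charge traversed by an excursion from }o)^2\big].$$

Let $P$ be the transition matrix on arcs, killed at $o$. Thus $P(x,y)=1/d(v)$ if $x$ enters and $y$ leaves the same node $v\ne o$, and $P(x,y)=0$ otherwise. The matrix $\Gamma=(I-P)^{-1}$ satisfies
$$\Gamma(y,x)=\mathbf 1[y=x]+g(\mathrm{head}\,y,\mathrm{tail}\,x).\tag{4}$$

Fix $c$ and a node $v\neq o$. For $x$ entering $v$, let $A_x$ be $(\Gamma^\top c)_x$ minus its mean over the arcs entering $v$. For $y$ leaving $v$, let $B_y$ be $(\Gamma c)_y$ minus its mean over the arcs leaving $v$. The *local energy* of $v$ is
$$e(v)=\sum_{x\text{ enters }v}A_x^2+\sum_{y\text{ leaves }v}B_y^2 .$$
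Finally, let $\chi_v$ spread one unit of charge evenly over the arcs leaving $v$, and put $\chi_o=0$.

**Lemma 3.2.** *Let $c_{\rm in}(s)$ and $c_{\rm out}(s)$ be the total charges of the arcs entering and leaving $s$.*

1. $Q(c)=2c^\top\Gamma c-\|c\|^2=\|c\|^2+2c_{\rm in}^\top g\,c_{\rm out}$.
2. $\sum_{v\ne o}e(v)\le2Q(c)$.
3. $Q(\chi_s-\chi_t)=2r(s,t)-\|\chi_s-\chi_t\|^2$.

*Proof.* An excursion traverses $y$ an expected $1/d(o)$ times. Each traversal is followed by an expected $(\Gamma-I)(y,x)$ traversals of $x$. Expanding the square and using (4) proves part 1.

Put $f=\Gamma c$, so that $c=f-Pf$. Part 1 becomes $Q(c)=\|f\|^2-\|Pf\|^2$. Here $\|Pf\|^2=\sum_{v\ne o}d(v)\bar f_v^{\,2}$, where $\bar f_v$ is the mean of $f$ over the arcs leaving $v$. Hence $\sum B_y^2\le Q(c)$. The transposed argument gives $\sum A_x^2\le Q(c)$.

For part 3, observe that $(\Gamma^\top\chi_s)_x=g(s,\mathrm{tail}\,x)$. Thus $\chi_s^\top\Gamma\chi_t=g(s,t)$, and Lemma 2.1 applies. ∎

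We apply this to an enlarged graph. Replace every arc of $G$ by $k$ copies, called *darts*. Mark some arcs of $G$, including a distinguished *ground arc*. For each marked arc, subdivide all its darts by one common new node, called a *terminal*. Call the result $H_0$, and let $o$ be the terminal of the ground arc.

From now on, $d(v)$ refers to $G$, and $r$ refers to $G$ with its marked arcs subdivided. Resistances in $H_0$ are $r/k$.

**Theorem 3.3 (Excursion Formula of KC).** *In $H_0$, distinct nodes $u,v$ of $G$ satisfy*
$$kQ(\chi_u-\chi_v)=2r(u,v)-\frac1{d(u)}-\frac1{d(v)}.$$
*Consequently,*
$$\kappa(G)=\frac{n-1}2+\frac{k}{4M}\sum_{u,v}d(u)d(v)\,Q(\chi_u-\chi_v).\tag{5}$$

*Proof.* The first identity is Lemma 3.2(3). Substitute it in (1), and use $\sum_{u\ne v}(d(u)+d(v))=2(n-1)M$. ∎

This is a form of the classical relation between the fundamental matrix and fluctuations of occupation times [10]. Its advantage here is that charges add along a walk, so a search tree can maintain them.

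### 3.2 The Random Trail Algorithm

A *pairing* at a node is a bijection from its incoming darts to its outgoing darts. Pairings at all nodes of $G$ partition the darts into closed *trails*. The terminals cut these trails into *segments*. Trails that meet no terminal are ignored.

The *terminal graph* has one arc for each segment, carrying the total charge of that segment. It is Eulerian. We keep the component of $o$ and write $Q_T$ for its energy.

**Example.** Let $G$ be the undirected path $u-w-v$. Of the $k$ darts from $u$ to $w$, a random pairing at $w$ sends an expected $k/2$ on to $v$. This equals $k/r(u,v)$. We will show that such counts remain accurate when $w$ is replaced by any network of small diameter.

We use two choices of a marking probability $q$ and a length scale $\rho$.

- **Setting (a).** All resistances in $G$ are at most $\Delta$. Take $q=0$ and $\rho=\Delta+1$.
- **Setting (b).** $G$ is any valid graph. Take $q=m^{-2/3}$ and $\rho=\lceil21L/q\rceil+2$.

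In both settings, let $k=\lceil C_0\rho L^3/\epsilon\rceil$ for a large constant $C_0$, and put $\eta=4\rho/k$. Our conventions ensure that $km\le N$.

> **Algorithm 1: RandomTrail**
>
> **Input:** $G$, a ground arc, and the parameters $q,k$.
>
> 1. Mark the ground arc. Mark every other arc independently with probability $q$.
> 2. Choose independent uniform pairings at all nodes of $G$.
> 3. For each node $v$, independently draw a symmetric random variable $\beta_v$ with $\mathbb E\beta_v^2=1/d(v)$ and $\beta_v^2\le4/d(v)$.
> 4. Put $\bar\beta=\sum_v\pi(v)\beta_v$. Give each dart leaving $v$ the charge $\beta_v-\bar\beta$. A subdivided dart carries its charge on its first half.
> 5. Let $c$ be the resulting charges of the segments. Return $X=\dfrac{n-1}2+\dfrac{Q_T(c)}{2k}$.

In setting (a) there is one terminal, and $Q_T(c)$ is simply the sum of the squared charges of $k$ segments.

**Theorem 3.4 (Error Bound of Algorithm 1).** *Let $z$ be the tail of the ground arc, and put $\kappa_z=\sum_ud(u)r(u,z)$. In either setting,*
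$$|\mathbb EX-\kappa|\le\epsilon\kappa_z/100,\qquad\operatorname{Var}X\le C\kappa_z^2 .$$

### 3.3 Error Analysis

**High-Level Idea.** We reveal the pairings one node at a time. Revealing the pairing at $v$ *eliminates* $v$: paired arcs are concatenated and their charges are added. Eliminating all non-terminals turns $H_0$ into the terminal graph, in whatever order it is done. The order is therefore free for the analysis to choose. We show that in a random order, the energy is close to a martingale.

Suppose $v$ currently has $p$ incoming non-loop arcs. Its pairing consists of three pieces of data:

- an ordered list of loops following each of these $p$ arcs;
- a permutation of the remaining loops, which close up and are discarded;
- a bijection between the incoming and outgoing non-loop arcs.

The bijection is uniform and independent of the first two pieces. We reveal the pairing in two stages.

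*Loop stage.* Put a loop in box $j$ if it follows the $j$th incoming arc, and in box $0$ if it is discarded. An allocation with box sizes $n_0,\dots,n_p$ has probability proportional to $\prod_jn_j!$. Equivalently, we may draw $W=(W_0,\dots,W_p)$ uniformly from the simplex and place the loops independently according to $W$. Let $Z_j$ be the total charge in box $j$. Remove the loops, and add $Z_j$ to the $j$th incoming arc for $j\ge1$.

*Splitting stage.* Choose a remaining incoming arc $x$ uniformly, and reveal its partner $y$. Then $y$ is uniform and independent of $x$. Concatenate the two arcs and repeat. We call each step a *split*. The last split, at degree one, does not change the energy.

**Lemma 3.5 (One Split).** *Suppose the current graph is valid, and $v\ne o$ has no loops and has degree $D\ge2$. Suppose any two neighbors of $v$ have current resistance at most $\eta\le1/200$. Put $\sigma=e(v)/D$, and use primes for values after a split. Then the new graph is valid, $|Q'-Q|\le8|A_xB_y|$, and*
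$$|\mathbb EQ'-Q|\le8\eta\sigma,\qquad\mathbb E(Q'-Q)^2\le16\sigma^2,\qquad\mathbb E\,e'(v)\le e(v)-\sigma/2 .$$

*Proof.* Let $a_x$ be the indicator of $x$ minus the uniform distribution on the incoming arcs of $v$. Define $b_y$ in the same way from the outgoing arcs. Forcing $y$ to follow $x$, and keeping the other transitions at $v$ uniform, replaces $P$ by
$$P'=P+\gamma\,a_xb_y^\top,\qquad\gamma=\frac D{D-1}\le2 .$$
Whether $x$ and $y$ are then merged has no effect on the charge collected by a walk.

Put $\xi_{yx}=b_y^\top\Gamma a_x$. Let $\mu_{\rm in}$ and $\mu_{\rm out}$ be the distributions of the other endpoint of a uniform incoming and outgoing arc. By (4),
$$\xi_{yx}=\langle\delta_{\mathrm{head}\,y}-\mu_{\rm out},\ \delta_{\mathrm{tail}\,x}-\mu_{\rm in}\rangle .$$
Lemma 2.1 gives $|\xi_{yx}|\le\eta$. Now evaluate this pairing with ground $v$. Then $g(\mathrm{head}\,y,\mathrm{tail}\,x)$ is the probability $K_{yx}$ that a walk leaving along $y$ first returns along $x$. The rows of $K$ sum to one. So do its columns, because an excursion from $v$ uses $x$ with probability $1/D$. Therefore $\xi_{yx}=K_{yx}-1/D$, and
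$$\sum_y\xi_{yx}^2\le2\eta,\qquad\sum_x\xi_{yx}^2\le2\eta .\tag{6}$$

The Sherman–Morrison formula gives
$$\Gamma'=\Gamma+\theta\,\Gamma a_xb_y^\top\Gamma,\qquad\theta=\frac{\gamma}{1-\gamma\xi_{yx}},$$
where $0<\theta\le4$ and $|\theta-\gamma|\le8|\xi_{yx}|$. In particular $I-P'$ is invertible. Every arc can therefore still reach $o$, and the new Eulerian graph is valid. By Lemma 3.2(1),
$$Q'-Q=2\theta A_xB_y .$$
Since $A_x$ and $B_y$ are independent and centered,
$$|\mathbb EQ'-Q|\le16\eta\,\mathbb E|A_xB_y|\le8\eta\sigma,\qquad\mathbb E(Q'-Q)^2\le64\,\mathbb EA_x^2\,\mathbb EB_y^2\le16\sigma^2.$$

For the last claim, write $b=\sum_yB_y^2$ and $w_x=\sum_yB_y\xi_{yx}$. Up to a common additive constant, the new value on an outgoing arc $y'\ne y$ is $B_{y'}+\theta B_y\xi_{y'x}$. Centering can only reduce a sum of squares. Hence, by (6),
$$b'\le\sum_{y'\ne y}(B_{y'}+\theta B_y\xi_{y'x})^2\le b-B_y^2+2\theta B_yw_x+40\eta B_y^2 .$$
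Because $\mathbb E[B_yw_x]=0$, Cauchy–Schwarz and (6) give
$$\mathbb E[2\theta B_yw_x]\le\frac{16}{D^2}\sum_x\Big(\sum_y|B_y\xi_{yx}|\Big)^2\le\frac{32\eta b}D .$$
Thus $\mathbb Eb'\le b-(1-72\eta)b/D\le b-b/(2D)$. The same calculation applies to $A$. Adding the two bounds finishes the proof. ∎

**Lemma 3.6 (The Loop Stage).** *Suppose the current graph is valid and $v\neq o$ has $p\ge2$ incoming non-loop arcs. Let $S$ and $S_2$ be the sum and the sum of squares of its loop charges. Put $U=S_2+S^2/p$, and let $R$ be the current resistance between $v$ and $o$. Then $U\le Q$, and*
$$\mathbb E\|Z\|^4\le CU^2,\qquad|\mathbb EQ'-Q|\le6\,(Q/p+RU),\qquad\mathbb E\,Q'^2\le C(Q+RU)^2 .$$

*Proof.* Let $Q^\circ$ be the energy of the graph without the loops at $v$. Let $\iota$ put charge $1/p$ on each remaining arc entering $v$. Let $c^\circ$ be the restriction of $c$ to this graph, plus $S\iota$.

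In the original graph, each stay at $v$ traverses a geometric number of independent uniform loops. Their total charge has mean $S/p$ and variance $S_2/p+S^2/p^2$. These totals are independent of one another and of the rest of the walk. An excursion makes an expected $p/d(o)$ stays, where $d(o)$ is the current degree of $o$. Therefore
$$Q=Q^\circ(c^\circ)+U .$$

After the loop stage, the charge vector is $c^\circ+\tilde Z-Z_0\iota$, where $\tilde Z_j=Z_j-(S-Z_0)/p$ for $j\ge1$. The vector $\tilde Z$ has sum zero and is supported on arcs entering $v$. Hence Lemma 3.2(1) gives $Q^\circ(\tilde Z)=\|\tilde Z\|^2$. A walk started at $v$ makes an expected $pR$ visits to $v$ before reaching $o$, so $\iota^\top\Gamma\iota=R$ and $Q^\circ(\iota)\le2R$.

For $i\ne j$, the simplex moments are
$$\mathbb EW_j=\frac1{p+1},\qquad\mathbb EW_j^2=2\,\mathbb EW_iW_j=\frac2{(p+1)(p+2)} .$$
They give $\mathbb E\tilde Z=0$, $\mathbb EZ_0^2\le2U/p$, and
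$$\mathbb E\|\tilde Z\|^2=\frac{p-1}2\,\mathbb E(Z_1-Z_2)^2=\frac{p-1}{p+2}\Big(S_2+\frac{S^2}{p+1}\Big)\in\big[(1-4/p)U,\ U\big].$$
Thus $\mathbb EQ^\circ(c^\circ+\tilde Z)$ lies between $Q-4U/p$ and $Q$, while $\mathbb EQ^\circ(Z_0\iota)\le4RU/p$. By Cauchy–Schwarz,
$$|\mathbb EQ'-Q|\le4Q/p+4RU/p+4\sqrt{QRU/p}\le6\,(Q/p+RU).$$

Given $W$, the vector $Z-SW$ is a sum of independent centered vectors, one per loop. Each has squared norm at most twice the squared charge of its loop. By (3), $\mathbb E\|Z-SW\|^4\le12S_2^2$. Also $\mathbb E\|W\|^4\le(p+1)^2\,\mathbb EW_0^4\le24/p^2$. Hence $\mathbb E\|Z\|^4\le CU^2$. The last claim follows from $Q'\le3\big(Q+(1+2R)\|Z\|^2\big)$. ∎

We now fix the order. Choose at most two non-terminals to be eliminated last, and eliminate the others in uniformly random order. A node is *untouched* until its elimination begins. We *halt* the process as soon as one of the following occurs.

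- **(H1)** Two untouched nodes $s,t$ have current resistance greater than $2r(s,t)/k$.
- **(H2)** A current arc has endpoints $s,t$ with $r(s,t)>\rho$.

Before halting, any two neighbors of the node being eliminated have current resistance at most $4\rho/k=\eta$. Lemma 3.5 therefore applies, and the graph stays valid. By (2), every loop stage has $1/p\le\eta$.

**Lemma 3.7 (Preservation of Resistances).** *Suppose $\eta L^3$ is at most a sufficiently small constant. With probability at least $1-N^{-10}$, the process never halts, and any two untouched nodes always have current resistance*
$$\big(1\pm C\sqrt{\eta L^3}\big)\,r(s,t)/k .$$
*Moreover, stop following a fixed pair $s,t$ when the process halts or either node is touched. Its expected resistance at that time is $(1\pm C\eta L)\,r(s,t)/k$.*

*Proof.* Event (H2) is impossible in setting (a). In setting (b), it requires a stretch of trail containing at least $\rho-2$ distinct arcs of $G$, all unmarked. The marks are independent of the pairings. A union bound over the starting dart bounds this probability by $N(1-q)^{\rho-2}\le N^{-20}$.

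For the rest of the proof, condition on the marks. Fix $s,t$, put $r_0=r(s,t)/k$, and follow the charges $\chi_s-\chi_t$ up to the stopping time in the statement. While $s$ and $t$ are untouched, these charges remain $\chi_s-\chi_t$ in the current graph. By Lemma 3.2(3), $Q$ is twice their current resistance minus a fixed nonnegative number. In particular, $Q\le4r_0$ before every step.

Loops at other nodes have no charge. Their removal changes neither $Q$ nor the local energies. At a split,
$$A_x=\langle\delta_s-\delta_t,\ \delta_{\mathrm{tail}\,x}-\mu_{\rm in}\rangle,\qquad B_y=\langle\delta_{\mathrm{head}\,y}-\mu_{\rm out},\ \delta_s-\delta_t\rangle .$$
By Lemma 2.1, both have absolute value at most $\min(\eta,2r_0)$. Therefore
$$|Q'-Q|\le16\eta r_0,\qquad\sigma\le4\eta r_0 .\tag{7}$$

We next bound the sum of $\sigma$ over all splits. By the last claim of Lemma 3.5, the remaining splits at a node $v$ contribute at most $2e(v)$ in conditional expectation. By Lemma 3.2(2), the local energies sum to at most $8r_0$. A node chosen uniformly from $j$ candidates thus contributes at most $16r_0/j$ in expectation. The node currently being eliminated, and each of the two final nodes, contributes at most $16r_0$. So at every time, the conditional expectation of the remaining sum is at most
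$$J=16r_0(4+\ln n).$$
The total drift of $Q$ is at most $8\eta\sum\sigma$ in absolute value. This proves the claim about the expectation.

By Markov's inequality, from any time the remaining sum exceeds $2J$ with probability at most $1/2$. Each term is at most $J$, so $\Pr[\sum\sigma>3iJ]\le2^{-i}$ for every positive integer $i$. Hence $\sum\sigma\le Cr_0L^2$, except with probability $N^{-20}$.

On this event the drift is at most $C\eta r_0L^2$. By (7), the predictable variance is at most $16\sum\sigma^2\le C\eta r_0^2L^2$. Freedman's inequality now bounds the change in $Q$ by $Cr_0\sqrt{\eta L^3}$ at all times, including the stopping time, except with probability $2N^{-20}$.

Take a union bound over the at most $N^2$ pairs. When $\eta L^3$ is small enough, the resulting bounds exclude (H1). ∎

Let $\varphi_v$ be the charge vector on the terminal graph obtained from $\chi_v$. Its value on a segment is the number of visits of that segment to $v$, divided by $kd(v)$.

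**Lemma 3.8 (One Pair).** *Let $u\ne v$ be nodes of $G$. Let $Q_0$ be the energy of $\chi_u-\chi_v$ in $H_0$, and put $Y=(r(u,z)+r(v,z))/k$. Then*
$$|\mathbb E\,Q_T(\varphi_u-\varphi_v)-Q_0|\le C\eta LY,\qquad\mathbb E\,Q_T(\varphi_u-\varphi_v)^2\le CY^2 .$$

*Proof.* Eliminate $u$ and then $v$ last. Follow the energy $Q$ of the charges $\chi_u-\chi_v$, freezing it if the process halts. We first prove both bounds for this frozen value. Note that $r(u,v)/k\le Y$.

*Before $u$ is touched.* By Lemma 3.7, the expectation of $Q$ changes by at most $C\eta LY$. By (7), $Q\le5Y$.

*The two loop stages.* At $u$, each loop has charge $1/(kd(u))$, and these charges total at most one. Thus $U\le2\eta$. The allocation $Z$ at $u$ therefore satisfies $\mathbb E\|Z\|^4\le C\eta^2$.

Once $u$ is eliminated, each loop at $v$ has charge
$$-\frac1{kd(v)}\qquad\text{or}\qquad-\frac1{kd(v)}+Z_j+\frac1{kd(u)},$$
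with each $j$ used at most once. There are at most $kd(v)$ loops, and at most $kd(u)$ are of the second kind. Their total charge has absolute value at most one. Hence $U\le7\eta+3\|Z\|^2$ at $v$. At both nodes, then, $\mathbb EU^2\le C\eta^2$, where we set $U=0$ after halting.

The ground arc gives $r(z,o)\le1$. Since (H1) has not occurred, $R\le2/k+2Y\le\eta+2Y$. Together with $U\le Q$, this gives $RU\le\eta Q+2YU$. Conditionally on the past, Lemma 3.6 yields
$$|\mathbb EQ'-Q|\le C(\eta Q+YU),\qquad\mathbb E\,Q'^2\le C(Q+YU)^2 .\tag{8}$$

*The two splitting stages.* At remaining degree $D$ we have $\sigma\le2Q/D$. Lemma 3.5 yields
$$|\mathbb EQ'-Q|\le\frac{16\eta}DQ,\qquad\mathbb E\,Q'^2\le\Big(1+\frac{32\eta}D+\frac{64}{D^2}\Big)Q^2 .\tag{9}$$
The degree runs through distinct integers between $2$ and $N$, and $\eta L\le1$. The product of the factors in (9) is therefore bounded by a constant.

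Applying (8) and (9) to the four stages in order gives $\mathbb EQ^2\le CY^2$ throughout. The total change in $\mathbb EQ$ is then at most $C\eta LY$.

*Removing the freezing.* Our charge vectors have $\ell_1$ norm at most two. In a valid graph, each entry of $\Gamma$ is at most the number of nodes, by (4) and $g(s,t)\le g(t,t)$. Both the frozen energy and the true final energy are therefore at most $8N$. They differ with probability at most $N^{-10}$. Since $Y\ge1/N$ and $\eta\ge1/N$, the difference is absorbed in the stated bounds. ∎

*Proof of Theorem 3.4.* Put $\bar\varphi=\sum_v\pi(v)\varphi_v$. The charge vector in Algorithm 1 is
$$c=k\sum_vd(v)\beta_v(\varphi_v-\bar\varphi).$$
Define
$$\Theta=k\sum_vd(v)\,Q_T(\varphi_v-\bar\varphi)=\frac k{2M}\sum_{u,v}d(u)d(v)\,Q_T(\varphi_u-\varphi_v).$$
Given the marks and pairings, $Q_T(c)/k$ has mean $\Theta$. By (3), its second moment is at most $48\Theta^2$. Also,
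$$\frac1{2M}\sum_{u,v}d(u)d(v)\big(r(u,z)+r(v,z)\big)=\kappa_z .$$
Summing Lemma 3.8 and comparing with (5) gives $|\mathbb EX-\kappa|\le C\eta L\kappa_z$. This is at most $\epsilon\kappa_z/100$ when $C_0$ is large. Minkowski's inequality and Lemma 3.8 give $\mathbb E\Theta^2\le C\kappa_z^2$, which proves the variance bound. ∎

**Discussion.** The proof treats one pair at a time, but the algorithm never samples a pair. The random charges aggregate all pairs at once. This is why a small, poorly attached part of the graph is not missed, and why degrees do not enter the bounds.

## 4 KC Computation on Dynamic Graphs

We now maintain the random objects of Algorithm 1 with exactly their required distribution. Errors therefore do not accumulate from one update to the next.

### 4.1 Trail Maintenance

Each node stores its incoming darts in one array and its outgoing darts in another. Entries with the same index are paired. When the two degrees differ, the surplus entries stay unpaired and some trails are open. The outgoing array is kept in uniformly random order.

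**Insertion Case.** Append each new dart to the incoming array of its head and to the outgoing array of its tail. In the outgoing array, swap it with a uniformly random entry, possibly itself. Mark the new arc with probability $q$.

**Deletion Case.** Remove each dart of the arc from both arrays. Fill each vacated position with the last entry of its array.

**Charges.** A charge that depended exactly on $d(v)$ would force us to rewrite $kd(v)$ darts at every update. We use randomized rounding instead. Give $v$ a permanent random sign and an independent uniform number $\omega_v\in[0,1]$. For $4^j\le d(v)<4^{j+1}$, set
$$|\beta_v|=\begin{cases}2^{-j}&\text{if }\omega_v\le\big(4^{j+1}/d(v)-1\big)/3,\\2^{-j-1}&\text{otherwise.}\end{cases}$$
Then $\mathbb E\beta_v^2=1/d(v)$ and $\beta_v^2\le4/d(v)$. Put $\beta_v=0$ when $d(v)=0$.

**Stored Sums.** Store each trail in a balanced search tree that supports splitting and joining. Each subtree records its number of darts, its number of marked darts, and its sum of the values $\beta_{\rm tail}$.

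For a segment, let $\ell$ be its number of charge-carrying darts and let $\alpha$ be their sum of values. Its charge is $\alpha-\bar\beta\ell$. For each ordered pair of terminals joined by a segment, a dictionary stores the totals of
$$1,\quad\alpha,\quad\ell,\quad\alpha^2,\quad\alpha\ell,\quad\ell^2$$
over the segments joining that pair. We also store $M$ and $\sum_vd(v)\beta_v$.

**Theorem 4.1 (Correctness and Time Complexity of Trail Maintenance).** *At every fixed time when $G$ is valid, the marks, pairings and charges have the distribution required by Algorithm 1. An arc update, or a change of ground arc, takes $O(k\log m)$ expected time.*

*Proof.* The insertion rule is a bijection from pairs consisting of an old order and a chosen position to new orders. The deletion rule is its inverse, with the position forgotten. Both preserve uniformity, because the update sequence is independent of the random choices. Different nodes use independent randomness. The claims for marks and charges hold by construction.

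Inserting or deleting one dart changes $O(1)$ successor links. Changing one link, one mark or one value affects $O(1)$ segments. We find their ends by searching for the nearest marked darts, and their sums by range queries. Each such change takes $O(\log m)$ time, including the dictionary operations. This accounts for $O(k\log m)$ time.

When the degree of $v$ moves between $D\ge1$ and $D+1$, the value $\beta_v$ changes with probability at most $2/(D+1)$. Rewriting its darts takes $O(k(D+1)\log m)$ time. The expected additional cost is $O(k\log m)$, and the case $D=0$ has the same bound. ∎

### 4.2 Estimate Maintenance

*Proof of Theorem 1.1.* Maintain $O(\log m)$ independent groups, each containing $O(\epsilon^{-2})$ copies of the structure. Within a group, give each arc an independent random priority, and use the arc of least priority as the common ground arc. All other choices are independent between copies. Report the median of the group averages of $X$.

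*Accuracy.* In part (a), the diameter bound implies the resistance bound of setting (a). The tail $z$ of a ground arc has distribution $\pi$, so (1) gives $\mathbb E\kappa_z=2\kappa$. Thus $\kappa_z\le20\kappa$ with probability at least $0.9$.

Given such a ground arc, Theorem 3.4 and Chebyshev's inequality put the group average within $\epsilon\kappa/2$ of $\kappa$ with probability at least $0.9$. By a Chernoff bound, the median has this accuracy with probability at least $1-m^{-10}$.

*Time in part (a).* Here $k=O(\Delta\epsilon^{-1}\log^3m)$. In each copy, $Q_T(c)=\sum(\alpha-\bar\beta\ell)^2$ is read from the stored totals in constant time. By Theorem 4.1, all copies together cost $O(\Delta\epsilon^{-3}\log^5m)$ expected time.

*Time in part (b).* Here $k=O(m^{2/3}\epsilon^{-1}\log^4m)$. If $G$ has an unbalanced node, we report an arbitrary value. Otherwise, the dictionary gives the terminal graph with parallel arcs merged, together with $\|c\|^2$, $c_{\rm in}$ and $c_{\rm out}$ on the component of $o$. Its size is at most the square of the number of terminals. In expectation this is $O((1+qm)^2)=O(m^{2/3})$.

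By Lemma 3.2(1), evaluating $Q_T(c)$ requires one Eulerian Laplacian system. We use the solver of Cohen et al. [3]. For an Eulerian Laplacian $\mathcal L$ with $s$ nonzero entries and integer weights at most $N$, it takes $O(s\log^{O(1)}N\log(1/\delta))$ time. With high probability it returns a solution of relative error $\delta$ in the norm defined by $(\mathcal L+\mathcal L^\top)/2$. We check the residual and repeat on failure.

All charges and all entries of $g$ are polynomially bounded in $N$, and $\kappa\ge1/2$ by (5). Taking $\delta=N^{-C}$ therefore adds at most $\epsilon\kappa/2$ to the error. This proves the stated time bound.

Each copy occupies $O(km)$ words. An initial graph is loaded by inserting its arcs. ∎

The same trails also answer questions about individual pairs.

**Theorem 4.2 (Resistances and Commute Times).** *In the update model of Theorem 1.1, let $1/m\le\epsilon<1$ and $\Delta\ge1$. There is a structure with worst-case update time $O(\Delta\epsilon^{-2}\log^4m)$ and the following guarantee. At any fixed time when $G$ is valid and all resistances are at most $\Delta$, a fixed query $(s,t)$ returns $r(s,t)$ and the commute time within relative error $\epsilon$, with probability at least $1-m^{-10}$. A query takes $O((d(s)+d(t))\,\Delta\epsilon^{-2}\log^4m)$ time.*

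*Proof.* Maintain one set of trails with $k=\lceil C_0\Delta L^3/\epsilon^2\rceil$, without marks or charges. For $s\ne t$, sort the darts leaving $s$ or $t$ by trail and position. Count the number $F$ of times a visit to $s$ is followed by a visit to $t$ in this cyclic order.

Apply the proof of Lemma 3.7 with terminals $\{s,t\}$, ground $t$ and $\rho=\Delta$. Event (H2) is impossible, and the rest of that proof does not use how the terminals were chosen. The final graph has two nodes, with $F$ arcs from $s$ to $t$. By (2), its resistance is $1/F$. Hence $k/F=(1\pm\epsilon)r(s,t)$ when $C_0$ is large. Multiplying by $M$ gives the commute time. ∎

**Discussion.** An undirected graph with spectral gap at least $\lambda$ has resistances at most $2/\lambda$. Theorem 4.2 therefore reduces the dependence of the update time in [13] from $\lambda^{-4}$ to $\lambda^{-1}$, at the price of slower queries. It remains efficient on graphs of small diameter whose gap is polynomially small.

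## 5 Related Work

**Randomized Elimination.** Kyng and Sachdeva [11] introduced the use of a random elimination order to control the variance of approximate Gaussian elimination. Cohen et al. [3] eliminate nodes of Eulerian graphs by unbiased, degree-preserving random routing of incoming to outgoing weight. Our analysis builds on both ideas. The difference is that our pairings are fixed independently of the order. No elimination is carried out by the data structure, so no sequence of reduced graphs needs repair. Random trail models also arise in the study of localization [17].

**Algorithms on Dynamic Graphs.** Storing closed walks in balanced trees follows the Euler tour trees of Henzinger and King [7]. Cutting walks at random terminals, as in setting (b), follows Durfee, Gao, Goranci and Peng [4]. Random signs are Hutchinson's trace estimation device [8]. Faster resistance structures are known for undirected graphs when the updates are only insertions or only deletions [6, 9]. The dynamic KC problem, the diameter as its parameter, and the aim of repairing samples by links and cuts all come from [12].

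## 6 Conclusion

Against update sequences fixed in advance, the Kemeny constant of an unweighted undirected or Eulerian graph can be maintained in $\tilde O(\Delta\epsilon^{-3})$ expected time per update when a diameter bound $\Delta$ is given. Without one, $\tilde O(m^{2/3}\epsilon^{-3})$ expected time suffices. The results are theoretical: we have not optimized the constants or run experiments. Our proofs do not cover adaptive updates or non-Eulerian digraphs, and they do not give polylogarithmic time on all graphs of large diameter.
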